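# PAC Identifiability of Deep Local Models from Their Own Gradient Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated personalization, each client keeps a local model that it never shares. London showed that a server can PAC learn this model from the client's messages when it is linear. A deep ReLU network looks safer, since it can compute a pseudorandom function, which no efficient server can learn while the network stays frozen. We show that this protection disappears when the client trains the network by plain SGD.

We consider fully connected ReLU networks with slightly perturbed biases. The weights are arbitrary, subject to a nonvanishing-signal condition that pseudorandom networks can satisfy. The server chooses the inputs and the step size. If steps can be rolled back and outputs are exact, networks of *any depth* can be learned in polynomial time. In a federated protocol with exact messages, bounded scores, private (mostly negative) labels and no rollback, depth $L$ costs an extra factor of $2^{O(L)}$. At every fixed depth, for polynomially conditioned networks, a polynomial-time attack survives Gaussian noise on the reported gradients.

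## 1 Introduction

Federated learning [19] trains a model without collecting its users' data. In *federated personalization*, part of the model stays on the device too. A recommender, for instance, may share its item vectors while each client privately learns a function that scores them. That function summarizes the user's tastes, so it deserves the same protection as the data.

London [18] asked whether the server can PAC learn this local model from updates to the shared one, and named the property *PAC identifiability*. He proved that it can, even from noisy updates, when the local model is a single vector. In that case every reported gradient is a multiple of the secret.

Local models are often neural networks [3, 27], and here the analogy with PAC learning suggests the opposite answer. Under standard cryptographic assumptions, constant-depth ReLU networks cannot be learned efficiently even from chosen inputs [10]. One might conclude that identifiability is a weakness of simple models, which depth removes.

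That argument overlooks the fact that the client is learning. Each interaction moves the local model in a direction selected by the server, and later messages show the effect. We prove that this feedback is enough to defeat the cryptographic barrier.

Our results assume randomly perturbed biases and a signal condition (Section 3), and let the server set the step size. They place no rank or independence conditions on the weights, and no restrictions on the layer widths.

- Networks in this class can be pseudorandom, so a client that *freezes* one is not efficiently identifiable (Proposition 1).
- Given exact outputs after single SGD steps that are then rolled back, the class is learnable in time polynomial in the size of the network, whatever its depth (Theorem 1).
- Without rollback, exact update messages suffice, at an extra cost of $2^{O(L)}$, if scores are bounded and labels are mostly negative. This is polynomial up to logarithmic depth (Theorem 2).
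- At fixed depth, with polynomial bounds on scale and conditioning, Gaussian gradient noise costs only a polynomial factor (Theorem 3).

The main observation concerns the response of a depth-$L$ network to a step of size $t$. The first-order term is a *sum* over layers, in which individual neurons are hard to separate. The term of order $t^L$ is a *product* over layers, which can be taken apart with polynomial greatest common divisors.

**Note.** *Appendix A contains all of the proofs.*

### 1.1 Related Work

Our problem and protocol come from London [18]. His attack chooses item vectors that keep the local model still, whereas ours relies on moving it. Other malicious servers alter the shared model to recover training data [12], or steer a client's private layers in split learning [22]. Wan et al. [26] infer private models from shared logits. Our aim is a guarantee for functions that cannot be learned from their outputs.

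Model extraction [25] usually treats a frozen network. Provably efficient query algorithms exist for one hidden layer [20, 11]. Daniely and Granot [13] handle two hidden layers, assuming general position, a first layer no wider than the input, and nonvanishing derivatives. Deeper networks have been extracted experimentally [23, 8, 7], but rank deficiency and neurons that rarely switch obstruct those methods [17, 16]. Chen et al. [10] rule out a general algorithm under cryptographic assumptions.

We borrow from this literature the idea of comparing the two sides of a point where one neuron switches. Proposition 1 adapts the masking construction of Daniely and Vardi [14] and Chen et al. [10].

Intervening in a computation is known to help learning. Angluin et al. [2] learn circuits by setting internal wires, an operation that our server does not have. Our search for neurons grows a linear span by counterexamples, as in automaton learning [1, 5]. It does so using the square of the empirical neural tangent kernel [15].

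## 2 Training and the Local Model

An interaction gives the server two things. It can *read* the local model, because the reply contains a gradient with respect to an input of its choice. It can also *perturb* the model, because the client takes an SGD step at that input.

It is not obvious that perturbation helps. SGD commutes with rotations of parameter space, so it offers no way to address a particular weight. A deep network can have exponentially many linear pieces on one segment [24], so the server cannot enumerate them. A neuron may also be cancelled exactly by another, as in a simulated Boolean gate, and then leave no trace in the reported gradient. An attack must cope with all three difficulties.

## 3 PAC Identifiability with Deep Local Models

The global model is a catalog of item vectors $v_1,\dots,v_I\in\mathbb R^k$, which the server can sample uniformly. We allow $I$ to be exponentially large, so querying every item is not an option.

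The client scores items with a fully connected ReLU network,
$$h_0=x,\qquad z_l=W_lh_{l-1}+b_l,\qquad h_l=\max\{z_l,0\},\qquad f(x;\theta)\triangleq z_L\in\mathbb R,$$
where $\theta$ collects the weights and biases. Layers $1,\dots,L-1$ are hidden and contain $n$ neurons in total. Subscripts $l,r$ refer to layers and $j$ to a neuron. Neuron $j$ is *active* if $z_j>0$. An input is *regular* if no hidden $z_j$ is zero.

The client holds labels $y_i\in\{\pm1\}$ for a set $\mathcal S$ of $N$ items. It uses the log loss, $\ell(z)=\ln(1+\exp(-z))$, and runs Protocol 1. This is one round of London's client, except that the local model is a network and the server supplies the step size.

**Protocol 1** Client with a Deep Local Model

```
procedure CLIENTUPDATE({v_i}, α)
    Draw a uniformly random batch of B items from S
    Δv_i ← −α ∇_v ℓ(y_i f(v_i; θ)) for i in the batch, else 0
    θ ← θ − (α/B) Σ_{i in batch} ∇_θ ℓ(y_i f(v_i; θ))
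    return {Δv_i}
```

The server fixes an *anchor* $x_0$, such as the origin or a catalog item. Let $K$ be the union of the segments $[x_0,v_i]$. All parameters, and all coordinates of the catalog and anchor, are multiples of $2^{-\beta}$ with magnitude at most $A$. We assume $|f|\le M$ on $K$. The server knows $L$, $N$, $B$ and the numerical bounds in this section.

**Assumption 1.** The fraction of positive labels in $\mathcal S$ lies in $(0,1/2)$.

This is London's assumption. We use it only to tell likes from dislikes.

**Assumption 2** (Signal). There is a $\gamma>0$ such that, for all regular $x,x'\in K$:

- $\|\nabla_x f(x')\|_\infty\ge\gamma$;
- every hidden layer has a neuron $j$ that is active at $x$ and satisfies $|\partial f(x')/\partial z_j|\ge\gamma$.

For weights outside a set of measure zero, this just says that any two regular points of $K$ share an active neuron in each layer. The second condition can be met by a single chain of always-active neurons. The remaining neurons may then be dead, permanently active or exactly cancelled.

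**Assumption 3** (Smoothed biases). The weights, catalog and anchor are fixed. The biases are independent. Each is uniform on the multiples of $2^{-\beta}$ in some half-open interval of length $\zeta$, where $\zeta2^\beta$ is an integer.

For our noiseless results, $\zeta$ can be exponentially small. A similar perturbation, of all parameters, appears in [13]. Probabilities below include the draw of the biases. If Assumption 2 holds only with some probability over this draw, its failure probability is added to $\delta$.

**Definition 1.** A client is *PAC identifiable in time $T$* if, given $\epsilon,\delta\in(0,1/2)$, a server running in time $T$ outputs an efficiently evaluable $\hat f$ such that, with probability at least $1-\delta$,
$$\frac1I\sum_{i=1}^I\mathbb 1\{\operatorname{sgn}\hat f(v_i)\ne\operatorname{sgn}f(v_i;\theta)\}\le\epsilon .$$
This must hold for $\theta$ both before and after the interaction.

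Compared with London's definition, we count computation as well as interactions, and we allow any representation of $\hat f$. Requiring accuracy for the original model rules out attacks that merely overwrite it.

Our assumptions do not make the networks easy to learn. Call a client *frozen* if it sends the messages of Protocol 1 but skips the update of $\theta$.

**Proposition 1.** *If one-way functions exist, there is a distribution over clients satisfying Assumptions 1–3 such that, when the client is frozen, every $\operatorname{poly}(k)$-time server has expected error at least $1/2-o(1)$. The construction has $\gamma=1/8$, $M=2$ and $n,A,1/\zeta\le\operatorname{poly}(k)$, and allows any sufficiently large polynomial $\beta$. Under the decisional Diffie–Hellman assumption, the depth can be constant.*

## 4 Protocols and Attacks

We begin with a client whose steps can be undone. We then remove that ability, and finally add noise.

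### 4.1 An Attack with Rollback

An SGD step on one example $x'$ moves $\theta$ along $\nabla_\theta f(x';\theta)$. A *one-step query* $(x,x',t)$ returns the exact value of
$$f\big(x;\ \theta+t\,\nabla_\theta f(x';\theta)\big),$$
always starting from the same $\theta$. This models a fine-tuning service, or a client that discards an aborted round.

**Theorem 1.** *There is a constant $C$ with the following property. Suppose that Assumptions 2 and 3 hold, with $\zeta2^\beta\ge4^n(nk/\epsilon\delta)^C$. Using one-step queries and time*
$$\operatorname{poly}\big(n,k,\beta,\ln A,1/\epsilon,\ln(1/\delta)\big),$$
*the server outputs a ReLU network $\hat f$, with skip connections and at most $n$ hidden neurons. With probability at least $1-\delta$, it satisfies $\hat f(v_i)=f(v_i;\theta)$ exactly, for all but an $\epsilon$ fraction of the catalog.*

The degree of the polynomial does not depend on the depth. The condition on $\zeta$ asks only for $2n+O(\ln(nk/\epsilon\delta))$ random low-order bits in each bias.

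To see the idea, suppose that two nearby inputs differ in the state of just one neuron $j$, in layer $l$. The affine functions computed at these inputs differ by the product
$$\frac{\partial f}{\partial h_j}\cdot z_j(x).$$
After a small step of size $t$ at $x'$, both factors are polynomials in $t$. Only the second depends on $x$, so a greatest common divisor isolates the first. Its coefficient of $t^{L-l}$ is
$$h_j(x')\times(\text{one factor for each hidden layer above } l).$$
This holds even if $\partial f/\partial h_j$ was zero before the step. We show how to cancel the extra factors. A single switch of a neuron then lets the server read that neuron's value on every sampled item. Once the hidden values are known, fitting the network takes only linear programming.

**Protocol 2** Server-side Attack

```
procedure SERVER
    Sample items x_1, ..., x_m from the catalog
    1. On the segments [x_0, x_a], find a switch of every neuron
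       whose state varies over the sample
    2. At each switch, isolate ∂f/∂h_j as a polynomial in the step size
    3. Cancel the other layers to get h_j(x_1), ..., h_j(x_m), up to scale
    4. Fit these values, layer by layer, by linear programming
```

### 4.2 Without Rollback

A client running Protocol 1 never reports $f$, hides its labels, and keeps every step. The last point is the serious one, since each measurement disturbs the polynomial being measured. We handle it with nested measurements at rapidly decreasing scales. In this subsection, the client's arithmetic and messages are exact.

**Theorem 2.** *Under Assumption 1 and the hypotheses of Theorem 1, a client that executes Protocol 1, with any batch size, is PAC identifiable in time*
$$2^{O(L)}\cdot\operatorname{poly}\big(n,k,N,M,\beta,\ln A,1/\epsilon,\ln(1/\delta)\big).$$

The bound includes the number of bits that the server reads from each message. Applied to the constant-depth networks of Proposition 1, it shows that one line of Protocol 1, the update of $\theta$, separates a cryptographically protected client from an efficiently identifiable one.

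### 4.3 Noisy Messages

Now suppose that, for each item whose vector changes, the client returns
$$\tilde\Delta v_i\triangleq\Delta v_i+\alpha\,\xi_i,\qquad \xi_i\sim\mathcal N(0,\sigma^2\mathbf I). \tag{1}$$
This is London's mechanism, with the noise scaled by the step size, as calibration to the sensitivity of the message would dictate. Like him, we omit clipping.

Averaging now gives only inverse-polynomial accuracy, which is not enough for exact divisors. We use a different attack. A small random step first gives every active neuron a nonzero influence on the output. The coefficient of $t^L$ then reveals which neurons are active on each item, and at fixed depth these states are enough for learning.

**Theorem 3.** *For every fixed depth $L$, there is a polynomial*
$$T=\operatorname{poly}\big(n,k,N,A,\exp(M),1/\gamma,1/\zeta,\sigma,1/\epsilon,1/\delta\big)$$
*with the following property. Under Assumptions 1–3 with $2^\beta\ge T$, a client that executes Protocol 1 with the messages in Equation 1 is PAC identifiable using $T$ interactions and time $\operatorname{poly}(T,\beta)$.*

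The constant-depth networks of Proposition 1 meet these bounds. Hence the separation between frozen and training clients does not depend on high-precision messages.

## 5 Discussion and Future Work

A local model can be hard to learn as a function and still be easy to learn while it trains. A security argument based on a model's outputs or gradients therefore does not automatically extend to a client that updates the model.

Our attacks are theoretical. Their polynomials are large, and their queries are easy to recognize. They need the server to control the step size, and Theorem 3 needs the noise to scale with it. We do not cover a fixed step size, a fixed noise floor or secure aggregation. We also do not know whether Assumptions 2 and 3 can be removed, or whether the factor $2^{O(L)}$ in Theorem 2 is necessary. Resolving these questions would show which restrictions on training can serve as defenses.

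## A Deferred Proofs

### A.1 Proof of Proposition 1

One-way functions yield pseudorandom functions $\Phi:\{\pm1\}^k\to\{0,1\}$ with polynomial-size circuits [9]. Under the decisional Diffie–Hellman assumption, constant-depth threshold circuits suffice [21]. In either case, write $\Phi$ as a layered threshold circuit of depth $D\ge1$ on the bits $\mathbb 1\{x_i>0\}$. Its gates are $\mathbb 1\{w\cdot q\ge t\}$, with integer $w,t$ of polynomial magnitude.

The catalog is $\{\pm1\}^k$ and the anchor is $0$. We specify nominal biases, each of which is then increased by an amount in $[0,\zeta)$. Here $\zeta$ is a sufficiently small inverse polynomial. Unspecified weights are zero. The network has three branches.

*The circuit.* A *ramp* is a pair of neurons computing $\operatorname{ramp}(a)=(a)_+-(a-1)_+$. After perturbation, its value always lies in $[0,1+\zeta]$. If $a\le-1$, both neurons are inactive. If $a\ge2$, both are active and the value is a constant within $\zeta$ of 1.

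Layer 1 computes $\operatorname{ramp}(8x_i)$, and each gate becomes $\operatorname{ramp}(8(w\cdot q-t)+4)$. Let $R(x)$ be the last ramp. If $\min_i|x_i|\ge1/4$, then by induction every ramp has $|a|\ge2$. In that case $R(x)$ equals $\Phi(\operatorname{sgn}x)$ times a constant determined by the perturbations, and it passes back zero gradient.

*The mask.* Let
$$\mu(x)=\sum_i\big[(4x_i+3)_+-2(4x_i)_++(4x_i-3)_+\big].$$
This is nonnegative, vanishes on the catalog, and is at least 2 if some $|x_i|<1/4$. Always-active neurons carry $\mu+1$ up to layer $D+1$. In layer $D+2$, one neuron computes $o=(R-\mu)_+$. The perturbations in this branch change its input by at most $1/100$.

*The chain.* Let $c_1=(x_1+2)_+$ and $c_l=(c_{l-1})_+$. The output is
$$f=o-\tfrac12+\tfrac18(c_{D+2}-2).$$

On the catalog, $f>0$ exactly when $\Phi=1$. On $K$ we have $|f|\le2$, and every chain neuron is active with $\partial f/\partial z_j=1/8$. All weights other than the final $1/8$ are integers, so $\partial f/\partial x_1\in\mathbb Z+1/8$. This gives Assumption 2. For Assumption 1, let $\mathcal S$ contain one positive and two negative items, found by sampling.

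Given the perturbations, $f(x)$ and its backpropagated input gradient can be computed from the single value $\Phi(\operatorname{sgn}x)$. Indeed, either all ramps are saturated, or $o$ is strictly inactive. So a frozen client can be simulated with oracle access to $\Phi$.

Run the server in this simulation and test $\hat f$ on a fresh item. For a truly random $\Phi$, the test fails with probability $1/2-o(1)$. By pseudorandomness, the same holds for our $\Phi$. ∎

### A.2 Response Polynomials

A *pattern* is a vector $s\in\{0,1\}^n$. The pattern of an input records its active neurons.

Let $F_s(x;\theta)$ be the network in which ReLU $j$ is replaced by multiplication by $s_j$. It is affine in $x$, and agrees with $f$ wherever the pattern is $s$. Denote its internal values by $z_j^s$ and $h_j^s=s_jz_j^s$, and let
$$d_j^s\triangleq\partial F_s/\partial h_j,\qquad e_j^s\triangleq\partial F_s/\partial z_j=s_jd_j^s,\qquad e_L^s=1 .$$
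These derivatives depend on neither $x$ nor the biases.

The gradient $g_s(x)\triangleq\nabla_\theta F_s(x;\theta)$ has blocks $e_l^s(h_{l-1}^s)^\top$ for $W_l$ and $e_l^s$ for $b_l$. Define
$$G_{s,s'}(x,x';t)\triangleq F_s\big(x;\theta+t\,g_{s'}(x')\big),\qquad \pi_l(s;s',x')\triangleq\sum_{j\in\text{layer }l}s_j\,e_j^{s'}h_j^{s'}(x').$$
The inputs $x,x'$ need not have patterns $s,s'$. Products of the $\pi_r$ below range over hidden layers.

**Lemma 1.** *Let $j$ be a neuron in layer $l$.*

*(a) $G_{s,s'}(x,x';t)$ has degree at most $L$ in $t$. Its coefficient of $t^L$ is $(1+x\cdot x')\prod_r\pi_r(s;s',x')$.*

*(b) $d_j^s(\theta+t\,g_{s'}(x'))$ has degree at most $L-l$. Its coefficient of $t^{L-l}$ is $h_j^{s'}(x')\prod_{r>l}\pi_r(s;s',x')$.*

*(c) If $s$ and $\tilde s$ differ only at $j$, then $F_{\tilde s}-F_s=(\tilde s_j-s_j)\,d_j^sz_j^s$ for all $x$ and $\theta$.*

*(d) The affine function $x'\mapsto\pi_l(s;s,x')$ has gradient $\nabla_xF_s$.*

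*Proof.* The step adds $t(1+x\cdot x')e_1^{s'}$ to $z_1$. Suppose that the top coefficient of $z_r$ is $\kappa e_r^{s'}$ for a scalar $\kappa$. Multiplying by $\operatorname{diag}(s_r)$ and then by $W_{r+1}+t\,e_{r+1}^{s'}h_r^{s'}(x')^\top$ raises the degree bound by one. The new top coefficient is $\kappa\pi_re_{r+1}^{s'}$. The bias has degree one and does not affect it. This proves (a).

For (b), apply the same recursion to $\partial z_{l+1}/\partial h_j$, whose coefficient of $t$ is $h_j^{s'}(x')e_{l+1}^{s'}$.

For (c), $F_s$ is affine in $h_j$ with slope $d_j^s$, and neither $d_j^s$ nor $z_j^s$ depends on $s_j$.

For (d), $s_j^2=s_j$ gives $\pi_l(s;s,x')=\sum_jd_j^sh_j^s(x')$. Now apply the chain rule. ∎

**Lemma 2.** *Suppose that we are given regular points $w,w'$, with unknown patterns $s,s'$, and any $x,x'$. If all four are dyadic with polynomial bit length, then $G_{s,s'}(x,x';\cdot)$ can be computed exactly, in polynomial time, from one-step queries.*

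*Proof.* The preactivations at $w$ and $w'$ are nonzero dyadic numbers of polynomial bit length. So there is a computable $\mu=2^{-\operatorname{poly}}$ such that, for $a,a',t\in[0,\mu]$, the query
$$\big(w+a(x-w),\ w'+a'(x'-w'),\ t\big)$$
encounters only the patterns $s$ and $s'$. Its answer is then a polynomial in $(a,a',t)$ with degrees at most $(1,L,L)$. Interpolate it and set $a=a'=1$. ∎

### A.3 Proof of Theorem 1

Draw $x_1,\dots,x_m$ independently from the catalog, with $m$ as in Step 4. Let $u_1,\dots,u_k$ be the standard basis, and set
$$\mathcal X\triangleq\{x_a+\tau u_i:\ 0\le a\le m,\ 1\le i\le k,\ \tau\in\{0,\dots,L\}\}.$$
This set does not depend on the biases.

**Lemma 3.** *With probability at least $1-\delta/2$, the following hold for all patterns $s,s'$, all $x'\in\mathcal X$, all $a$ and $i$, and every hidden neuron $j$, whose layer we denote by $l$.*

- *(G1) $z_j^s(x')\ne0$.*
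- *(G2) For $j'\neq j$, the functions $z_j^s$ and $z_{j'}^s$ have no common zero on $[x_0,x_a]$.*
- *(G3) If $s_je_j^{s'}\ne0$, then $\pi_l(s;s',x')\ne0$.*
- *(G4) If $z_j^s(x_0)\ne z_j^s(x_a)$, then $z_j^s(x_0;\theta+tg_{s'}(x'))$ and $z_j^s(x_a;\theta+tg_{s'}(x'))$ are coprime polynomials in $t$.*
- *(G5) Suppose that $\nabla_xF_s\cdot u_i\ne0$. On the line $x_a+\mathbb Ru_i$, the function $z_j^s$ shares no zero with $\pi_r(s;s,\cdot)$ for $r<l$. The same holds for $r=l$ if $e_{j'}^s\ne0$ for some $j'\ne j$ in layer $l$.*

*Proof.* For each instance of a condition, we single out one bias and fix the others. We show that at most $L$ of its values violate the instance while satisfying (G1).

For (G1) and (G3), the quantity is affine in $b_j$ with nonzero slope.

For (G2), we may assume that $j'$ is not in a higher layer than $j$. Then $z_{j'}^s$ does not depend on $b_j$, and by (G1) it has at most one zero on the segment. Only one value of $b_j$ makes $z_j^s$ vanish there.

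For (G4), the updates to layers $1,\dots,l$ do not depend on $b_j$. So each polynomial is $b_j$ plus a polynomial that does not depend on $b_j$. Their difference is nonzero and has at most $L$ complex roots. Each root excludes at most one value of $b_j$.

For (G5) with $r<l$, Lemma 1(d) shows that $\pi_r$ has exactly one zero on the line. This zero does not depend on $b_j$, so it excludes one value of $b_j$. For $r=l$, the function $z_j^s$ has at most one zero on the line, which does not depend on $b_{j'}$. At that point, $\pi_l$ is affine in $b_{j'}$ with slope $e_{j'}^s\ne0$.

There are $4^n\operatorname{poly}(n,k,m)$ instances, and each bias has $\zeta2^\beta$ equally likely values. A union bound completes the proof. ∎

We assume (G1)–(G5) from now on. By Assumption 2 and (G3),
$$\pi_l(s;s',x')\ne0\quad\text{whenever $s,s'$ are patterns of regular points of $K$ and $x'\in\mathcal X$.} \tag{2}$$

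**Step 1: finding switches.** Parametrize $[x_0,x_a]$ by $\tau\in[0,1]$. After multiplication by $2^{(L+1)\beta}$, every $z_j^s$ is an affine function of $\tau$ with integer coefficients. These are smaller in magnitude than some known $H=2^{\operatorname{poly}}$, and by (G1) they are not both zero. Thus all zeros have denominators below $H$, and distinct zeros are more than $H^{-2}$ apart.

Choose $q$ with $2^q\ge2H^2$. The *grid* consists of $0$, $1$ and the odd multiples of $2^{-q}$ between them. Every grid point is regular.

The patterns of adjacent grid points differ in at most one neuron. To see this, note that two neurons that change state must both vanish between the points. By the spacing of the zeros, they vanish at the same point, which contradicts (G2).

For regular $x$, let $g(x)\triangleq\nabla_\theta f(x;\theta)$ and $\varphi(x)\triangleq g(x)\otimes g(x)$.

**Lemma 4.** *Let $x$ and all points of a set $E$ be regular points of $K$, with $\varphi(x)\in\operatorname{span}\varphi(E)$. If neuron $j$ has the same state throughout $E$, then it has that state at $x$.*

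*Proof.* Let $j$ lie in layer $l$. The vectors $e_l$, $e_{l+1}$ and $h_je_{l+1}$ are parts of $g(x)$. The vector $z_je_l$ is a fixed linear function of the blocks $e_lh_{l-1}^\top$ and $e_l$. Hence the matrices
$$h_j\,e_{l+1}e_l^\top\qquad\text{and}\qquad(h_j-z_j)\,e_{l+1}e_l^\top$$
are fixed linear functions of $\varphi(x)$.

We have $e_{l+1}e_l^\top\ne0$ by Assumption 2, and $z_j\ne0$ by regularity. So the first matrix vanishes exactly when $j$ is inactive, and the second exactly when $j$ is active. A linear function that vanishes on $\varphi(E)$ vanishes on its span. ∎

The inner product $g(x)\cdot g(x')$ is the coefficient of $t$ in a response polynomial, and $\varphi(x)\cdot\varphi(x')$ is its square. The server can therefore test membership in a span using Gram matrices.

It starts with $E=(x_0)$. While some sample has $\varphi(x_a)\notin\operatorname{span}\varphi(E)$, it bisects the grid on $[x_0,x_a]$, keeping one endpoint in the span and one outside. After $O(q)$ tests, it has adjacent points $w,\tilde w$, with $\varphi(w)$ in the span and $\varphi(\tilde w)$ outside. It records this pair and appends $\tilde w$ to $E$. The dimension of the span increases each time, so there are at most $(\dim\theta)^2$ rounds.

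Let $s^0$ be the pattern of $x_0$. Let $J$ be the set of neurons whose state is not constant on the final $E$. For $j\in J$, the *pair of $j$* is the first recorded pair whose point $\tilde w$ disagrees with $s^0$ at $j$. Denote its patterns by $s^j$ and $\tilde s^j$, and order $J$ by the times of these pairs. Lemma 4 gives three facts:

- $s^j$ agrees with $s^0$ at $j$, so $s^j$ and $\tilde s^j$ differ exactly at $j$;
- $s^j$ differs from $s^0$ only at earlier members of $J$;
- the pattern of every sample differs from $s^0$ only within $J$.

**Step 2: isolating a neuron.** Take any recorded pair on $[x_0,x_a]$, with patterns $s,\tilde s$. Let $s'$ be the pattern of the anchor, a sample or a recorded point, and let $x'\in\mathcal X$. Using Lemma 2, compute
$$Z_x(t)\triangleq G_{\tilde s,s'}(x,x';t)-G_{s,s'}(x,x';t)\qquad\text{for }x\in\{x_0,x_a\}.$$
If $Z_{x_0}=0$, set $D=0$. Otherwise let $D=\gcd(Z_{x_0},Z_{x_a})$, scaled so that $Z_{x_0}/D$ has constant term 1.

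If $s=\tilde s$, then $D=0$. Otherwise the patterns differ at one neuron $j$, in some layer $l$. Since $z_j^s$ changes sign across the pair, $z_j^s(x_0)\ne z_j^s(x_a)$. By Lemma 1(c), (G4) and (G1), the scaling is possible and
$$D(t)=c\cdot d_j^s\big(\theta+t\,g_{s'}(x')\big),\qquad c=(\tilde s_j-s_j)\,z_j^s(x_0)\ne0 .$$
The constant $c$ depends on the pair, but not on $s'$ or $x'$.

By Lemma 1(b), (G1) and Equation 2, $D$ has degree exactly $L-l$ if $s'_j=1$, and smaller degree otherwise. Trying $s'=s$ and $s'=\tilde s$ thus tells the server whether a neuron switches at the pair, and in which layer. Trying the other choices of $s'$ gives that neuron's state at all of the corresponding points.

In particular, the server can recognize the pair of each $j\in J$. From that pair it obtains the coefficient
$$c_j\,h_j^{s'}(x')\prod_{r>l}\pi_r(s^j;s',x'). \tag{3}$$

**Step 3: cancelling the other layers.** Fix a sample $x_a$, with pattern $s'$, and a point $x'\in\mathcal X$. Abbreviate $\pi_r(s)=\pi_r(s;s',x')$ and $Q(s)=\prod_r\pi_r(s)$. Lemma 1(a) with $x=x'$ gives $Q(s)$ for all of the patterns above.

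For $j\in J$ in layer $l$, define
$$\omega_j\triangleq(1-2s_j^0)\,e_j^{s'}h_j^{s'}(x')/\pi_l(s^0).$$
If $s$ differs from $s^0$ only within $J$, then
$$\frac{\pi_l(s)}{\pi_l(s^0)}=1+\sum_{j\in\text{layer }l:\ s_j\ne s_j^0}\omega_j. \tag{4}$$
Only one factor of $Q$ changes across the pair of $j$, so
$$\omega_j=\left(\frac{Q(\tilde s^j)}{Q(s^j)}-1\right)\frac{\pi_l(s^j)}{\pi_l(s^0)} .$$
By Equation 4, the last ratio involves only earlier members of $J$. The server can therefore compute all $\omega_j$ in order. Each is a ratio of numbers of polynomial bit length.

Equation 4 now gives every ratio $\pi_r(s')/\pi_r(s^j)$. Multiplying Equation 3 by these ratios, for $r>l$, replaces $s^j$ by $s'$.

Next, choose $i$ such that $\Gamma\triangleq\nabla_xf(x_a)\cdot u_i\ne0$. Assumption 2 guarantees such an $i$, and Lemma 2 at $t=0$ gives $\Gamma$. Let
$$\rho_r(\tau)\triangleq\pi_r(s';s',x_a+\tau u_i).$$
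By Lemma 1(d), every $\rho_r$ is affine with slope $\Gamma$. Carrying out the above for $\tau=0,\dots,L$ and interpolating, the server obtains the polynomials
$$U(\tau)=c_j\,h_j^{s'}(x_a+\tau u_i)\prod_{r>l}\rho_r(\tau)\qquad\text{and}\qquad P(\tau)=\prod_r\rho_r(\tau).$$

If $j$ is inactive at $x_a$, its value there is 0. Suppose that it is active. At one point of its pair, $j$ is inactive. Applying Assumption 2 to that point and $x_a$ yields a neuron $j'\ne j$ in layer $l$ with $e_{j'}^{s'}\ne0$.

By (G5), $h_j^{s'}(x_a+\tau u_i)$ is therefore coprime to $\rho_r$ for all $r\le l$. Hence $\gcd(U,P)$ is proportional to $\prod_{r>l}\rho_r$. The scale is known, because this product has leading coefficient $\Gamma^{L-1-l}$. Dividing $U$ by it, setting $\tau=0$ and taking the absolute value gives
$$|c_j|\,h_j(x_a).$$
The factor $|c_j|$ is the same for all samples.

**Step 4: fitting.** On the sample, each neuron outside $J$ is either always inactive or always active. Its output is thus either zero or its preactivation. By induction on the layers, every preactivation agrees on the sample with an affine function of $x$ and of the outputs of lower neurons in $J$. The same holds for $f$.

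The server processes $J$ from the lowest layer up. For each $j$, it finds an affine function of $x$ and the previously fitted units that

- equals $|c_j|h_j(x_a)$ on the samples where this value is positive, and
- is at most 0 on the other samples.

This is a feasible linear program with polynomial bit length. The ReLU of any solution reproduces $|c_j|h_j$ on the whole sample. A final linear system fits $f$, so that $\hat f(x_a)=f(x_a)$ for every $a$.

For fixed $\theta$, the error set $\{x:\hat f(x)\ne f(x)\}$ is the set where $|\hat f-f|$ is positive. This function is a ReLU network with a fixed architecture, $O(n)$ units and $O(n(n+k))$ parameters. The VC dimension of such networks is at most a constant times the product of these two numbers [4].

By the standard bound for consistent hypotheses [6], a sample of size
$$m=O\!\left(\frac{n^2(n+k)\ln(1/\epsilon)+\ln(1/\delta)}{\epsilon}\right)$$
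gives error at most $\epsilon$ with probability at least $1-\delta/2$. Together with Lemma 3, this proves the theorem. ∎

### A.4 Proof of Theorem 2

We show how to measure response polynomials through Protocol 1. The argument covers both exact and noisy messages.

Let $\theta^*$ denote the initial parameters, and let $\psi(z)=1/(1+\exp(-z))$. Call a point $w$ *$\Lambda$-stable* if, for all inputs within $1/\Lambda$ of $w$ and all parameters within $1/\Lambda$ of $\theta^*$,

- the input is regular and its pattern is unchanged;
- $\|\nabla_xf\|_\infty\ge1/\Lambda$ and $|f|\le\ln\Lambda$.

We also take $\Lambda\ge100(L+N)^2$. We take it large enough to bound the inputs that we use, as well as the magnitudes and Lipschitz constants of $f$, $\nabla_xf$, $g$ and the response coefficients. The server will keep the total movement of $\theta$ well below $1/\Lambda$.

In every call, the server assigns the same vector $x$ to all items. Up to noise, an item $i$ in the batch returns
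$$\Delta v_i=\alpha\,y_i\,\psi(-y_if(x))\,\nabla_xf(x). \tag{5}$$
At a stable point this is nonzero, so the server sees which items are in the batch. If $B^+$ of them are positive, the local update is
$$\theta\leftarrow\theta+t\,g(x),\qquad t=\alpha\big(B^+/B-\psi(f(x))\big). \tag{6}$$

**Labels and evaluations.** The server first makes repeated calls at the anchor, which will be stable. By Equation 5, the items split into two groups whose mean messages point in opposite directions. By Assumption 1, the larger group is negative. This reveals all labels.

At any stable $x$, the norm of a negative item's message is $\exp(f(x))$ times that of a positive item's. This gives a procedure $\mathrm{Eval}(x,\eta)$ that estimates $f(x)$ within $\eta$ and moves $\theta$ by at most $\eta$.

For failure probability $\delta'$, either task needs $O(N\ln(N/\delta'))$ calls with exact messages. With Equation 1, averaging needs $\operatorname{poly}(\Lambda,k,\sigma,1/\eta,\ln(1/\delta'))$ calls. Neither count depends on $\alpha$. So the server can choose $\alpha$ small enough to make the movement, and its effect on the estimate, negligible. We choose $\delta'$ small enough for a union bound over all uses.

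**Lemma 5.** *Let $w,w'$ be $\Lambda$-stable, with patterns $s,s'$, and let $\eta\le\Lambda^{-2}$. The server can estimate the coefficients of $G_{s,s'}(x,x';\cdot)$ at the current parameters within $\eta$, while moving $\theta$ by at most $\eta$. It uses $2^L\operatorname{poly}(L,N,k)$ single calls and evaluations. Their step sizes and accuracies, respectively, are at least $(\eta/\Lambda^{O(L)})^{2^L}$.*

*Proof.* We first reduce to inputs at which the server can take a step of known, nonnegligible size.

As in Lemma 2, it is enough to take $x$ near $w$ and $x'$ near $w'$. Call $x'$ *usable* if $\psi(f(x'))$ is at distance at least $\Lambda^{-7}$ from all of $0,1/B,\dots,1$.

Near any candidate $x'$, take $L+B+2$ points spaced about $\Lambda^{-2}$ apart, along a coordinate in which $f$ has slope of order at least $1/\Lambda$. The values of $\psi(f)$ at these points are monotone, with gaps $\Omega(\Lambda^{-4})$. Each of the $B+1$ levels spoils at most one point. So at least $L+1$ points are usable, and evaluations identify them.

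The response coefficients have degree at most $L$ in $x'$, so their values at these points determine them at the candidate. All interpolations together amplify errors by $\Lambda^{O(L)}$, which we offset by dividing $\eta$ by $\Lambda^{O(L)}$. After replacing $\Lambda$ by a fixed power, we may thus assume that a call at $x'$ has
$$\alpha/\Lambda\le|t|\le\alpha.$$

Write $f(x;\theta+tg(x'))=\sum_{i=0}^Lc_i(\theta)t^i$ for small $t$. We define a procedure $\mathrm{Measure}(d,\eta)$. It estimates $c_d$ at its starting parameters within $\eta$, and moves $\theta$ by at most $\eta$ in total.

For $d=0$, it is $\mathrm{Eval}(x,\eta)$. For $d\ge1$, let $\alpha=\eta/\Lambda^3$ and $\lambda=\alpha/\Lambda$, and proceed as follows.

1. For $i=d-1,d-2,\dots,0$, in this order, let $\hat c_i=\mathrm{Measure}(i,\lambda^{d-i+1})$.
2. Run $\mathrm{Eval}(x',\lambda^{d+1})$. Then make one call at $x'$ with step size $\alpha$, and compute an estimate $\hat t$ from Equation 6.
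3. Let $\hat y=\mathrm{Eval}(x,\lambda^{d+1})$, and return $\big(\hat y-\sum_{i<d}\hat c_i\hat t^{\,i}\big)/\hat t^{\,d}$.

Let $\theta^\circ$ be the parameters just before the single call in item 2. From the start of the measurement of $c_i$ until then, $\theta$ moves by at most $3\lambda^{d-i+1}$. Hence
$$|\hat c_i-c_i(\theta^\circ)|\le4\Lambda\lambda^{d-i+1}.$$
We also have $\lambda\le|t|\le\alpha$ and
$$|\hat t-t|\le\lambda^{d+1},\qquad\Big|\hat y-\sum_ic_i(\theta^\circ)t^i\Big|\le\lambda^{d+1}.$$

After division by $t^d$, the errors in $\hat c_i$, $\hat t$ and $\hat y$ contribute $O(L^2\Lambda\lambda)$. The terms of degree above $d$ contribute at most $2\Lambda\alpha$. Finally, $c_d(\theta^\circ)$ is within $3\Lambda\lambda^2$ of its starting value. The total error is less than $\eta$. The total movement is at most $4\lambda^2+\Lambda\alpha\le\eta$.

The number of operations satisfies $T_0=1$ and $T_d=3+\sum_{i<d}T_i$, so $T_d\le2^{d+1}$.

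By induction, every accuracy and step size is at least $(\eta/\Lambda^8)^{2^d}$. The inductive step uses
$$\lambda^{d-i+1}/\Lambda^8\ge(\eta/\Lambda^8)^{d-i+1}\qquad\text{and}\qquad(d-i+1)2^i\le2^d.$$
Running $\mathrm{Measure}$ for $d=0,\dots,L$ proves the lemma. ∎

We now run the attack of Theorem 1, with $\epsilon/2$ and $\delta/2$, using Lemma 5 in place of Lemma 2. Every regular point that it uses is $\Lambda$-stable for a known $\Lambda=2^{\operatorname{poly}}$. This is because nonzero preactivations and derivatives are dyadic numbers of polynomial bit length.

The attack needs polynomially many coefficients. At $\theta^*$, each is a multiple of a known unit $2^{-\operatorname{poly}}$. Choose $\eta=2^{-\operatorname{poly}}$ so that the measurement error, plus the effect of all movement during the attack, is less than half a unit. Rounding then recovers the exact coefficients *at $\theta^*$*. So the output is the same as with rollback. The number of calls, and the number of bits read from each, are at most $2^L\operatorname{poly}$.

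It remains to compare $\hat f$ with the final model. Every nonzero $f(v_i;\theta^*)$ has magnitude at least $2^{-(L+1)\beta}$, so a small enough $\eta$ preserves its sign. By the randomness of the output bias, the expected fraction of items with $f(v_i;\theta^*)=0$ is at most $1/(\zeta2^\beta)$. By Markov's inequality, this fraction exceeds $\epsilon/2$ with probability at most $\delta/4$. Allowing $\delta/4$ for failed evaluations completes the proof. ∎

### A.5 Proof of Theorem 3

Here $L$ is fixed, and "polynomial" refers to the parameters listed in the theorem. Each bias falls in a given interval of length $r$ with probability at most $(r+2^{-\beta})/\zeta$. By the condition $2^\beta\ge T$, this is at most $2r/\zeta$ for all lengths $r$ used below.

Draw a polynomial number of samples $x_1,\dots,x_m$. Divide each segment $[x_0,x_a]$ into $q$ equal cells, and call the endpoints *grid points*. Write $s(w)$ for the pattern of $w$.

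**Lemma 6.** *For a suitable polynomial $q$ and inverse polynomial $\mu\le1$, the following hold with probability at least $1-\delta/5$.*

- *(N1) No cell contains zeros of two different hidden preactivations.*
- *(N2) At every grid point, $f$ and all preactivations have magnitude at least $2\mu$.*
- *(N3) $|\pi_l(s(w);s(x_a),x_a)|\ge2\mu$ for every grid point $w$, sample $x_a$ and hidden layer $l$.*

*Proof.* Along a segment, preactivations are $\Lambda_0$-Lipschitz in $\tau$, for a polynomial $\Lambda_0$. If $z_j$ and $z_{j'}$ both vanish in a cell, then both have magnitude at most $\Lambda_0/q$ at its first endpoint.

Suppose that $j'$ is not in a higher layer than $j$, so that $z_{j'}$ does not depend on $b_j$. Integrating over $b_j$ and then over $b_{j'}$ bounds the probability by $(4\Lambda_0/q\zeta)^2$. There are at most $mqn^2$ choices of cell and neurons, so (N1) holds for large polynomial $q$.

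With $q$ fixed, (N2) follows from a union bound, for small enough $\mu$.

If (N3) fails, Assumption 2 supplies a neuron $j$ in layer $l$ that is active at $w$ and has $|e_j^{s(x_a)}|\ge\gamma$. Fix $j$ and all biases except $b_j$. As $b_j$ varies, the pair of patterns $(s(w),s(x_a))$ is constant on each of at most $(4n+1)^L$ intervals, counting single points. This is because each layer subdivides an interval at no more than $2n$ zeros of affine functions.

On every interval where $j$ has the stated properties, $\pi_l$ is affine in $b_j$, with slope of magnitude at least $\gamma$. So the probability of failure, for given $w,a,l$, is
$$O\big(n(4n+1)^L\mu/\gamma\zeta\big).$$
A union bound completes the proof. ∎

It follows that all grid points are $\Lambda$-stable for a polynomial $\Lambda$. The bounds (N2) and (N3) persist, with $\mu$ in place of $2\mu$, under sufficiently small inverse-polynomial changes of the parameters and inputs. We keep all changes within this range. Since $L$ is fixed, Lemma 5 achieves any inverse-polynomial accuracy with polynomially many noisy calls.

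**Exposing the active neurons.** The server treats the samples one at a time. For $x_a$, it finds a usable point very close to $x_a$. It makes one call there, with $\alpha$ uniform on a fine discretization of $(0,\alpha_0]$, where $\alpha_0$ is a small inverse polynomial. By Equation 6, $t=\alpha\chi$, where $\chi$ is independent of $\alpha$ and $|\chi|$ is at least an inverse polynomial.

Let $j$ be active at $x_a$. By Lemma 1(b), (N2) and (N3), the value of $d_j^{s(x_a)}$ after this step is a polynomial in $t$. Its degree is less than $L$, and its leading coefficient has magnitude at least $\mu^L$.

For a small inverse polynomial $\nu\le1$, the number $t$ is at distance at least $\nu$ from all roots of all these polynomials, except with probability $\delta/(5m)$. After the step, therefore,
$$|d_j^{s(x_a)}|\ge(\mu\nu)^L\qquad\text{for every $j$ active at $x_a$.}$$

**Reading the states.** At these new parameters, the server estimates
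$$Q_a(w)\triangleq\prod_l\pi_l(s(w);s(x_a),x_a)$$
for every grid point $w$, using Lemmas 1(a) and 5. It keeps the error, including the effect of further movement, below $\mu^{2L}\nu^L/5$.

By (N1), the endpoint patterns of a cell $(w,\tilde w)$ differ in at most one neuron. If they agree, then $Q_a(w)=Q_a(\tilde w)$. If they differ at $j$, in layer $l$, then
$$|Q_a(\tilde w)-Q_a(w)|=\big|e_j^{s(x_a)}h_j(x_a)\big|\prod_{r\ne l}\big|\pi_r(s(w);s(x_a),x_a)\big| .$$
This is 0 if $j$ is inactive at $x_a$, and at least $\mu^{2L}\nu^L$ otherwise. The server can tell these cases apart.

Thus each cell yields a vector in $\{0,1\}^m$. It is either zero or the vector of states of one neuron on the sample. Every neuron whose state varies over the sample switches across some cell, because all segments meet at $x_0$. The server therefore obtains a list of at most $n$ nonzero vectors that includes every nonconstant state vector. By (N2), evaluations also give every $\operatorname{sgn}f(x_a)$.

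**Fitting.** Start with the features $\Psi_0$, consisting of the constant 1 and the $k$ input coordinates. For $l=1,\dots,L-1$, do the following. For each vector $p$ on the list, use linear programming to seek $\hat z\in\operatorname{span}\Psi_{l-1}$ with
$$(2p_a-1)\,\hat z(x_a)\ge1\qquad\text{for all }a.$$
Let $\Psi_l$ consist of $\Psi_{l-1}$, together with its products with each resulting indicator $\mathbb 1\{\hat z>0\}$. Then $|\Psi_l|\le D\triangleq(k+1)(n+1)^L$.

We claim that every preactivation in layer $l$ agrees on the sample with an element of $\operatorname{span}\Psi_{l-1}$. This is clear for $l=1$. Suppose that it holds for a neuron $j$ in layer $l$. Either $j$ has a constant state, or its state vector is on the list and a multiple of $z_j$ solves the corresponding program. In both cases, $h_j$ agrees on the sample with an element of $\operatorname{span}\Psi_l$. This proves the claim.

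A last linear program therefore finds $\hat f\in\operatorname{span}\Psi_{L-1}$ with the correct sign on every sample.

The hypothesis consists of at most $nL+1$ thresholds. Each is a halfspace in at most $D$ features, which are determined by the earlier thresholds. Applying Sauer's lemma to each in turn, such hypotheses label any $2m$ points in at most $(2m+1)^{D(nL+1)}$ ways. By the double-sampling bound [6], a polynomial $m$ gives error at most $\epsilon/2$ for the original model, with probability at least $1-\delta/5$.

Finally, by the randomness of the output bias and Markov's inequality, there is an inverse polynomial that lower-bounds $|f(v_i;\theta^*)|$ on all but an $\epsilon/2$ fraction of the catalog, with probability at least $1-\delta/5$. Choosing $\alpha_0$ and the accuracies small enough preserves these signs throughout the attack. Allowing $\delta/5$ for failed evaluations, the total failure probability is at most $\delta$. ∎
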